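# A Short Analysis of Model-free Representation Learning and Exploration in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MOFFLE algorithm of Modi, Chen, Krishnamurthy, Jiang and Agarwal explores a low-rank MDP without rewards and learns features that support planning for a class of downstream tasks. We give a short, self-contained proof of its main guarantee, for the same algorithm, oracle and assumptions. The proof has one probabilistic step, a deviation bound for squared losses. The rest is deterministic and uses reachability through a single sup-norm inequality. The sample complexity also improves: its $1/\varepsilon^2$ term now depends only logarithmically on the reachability constant.

## 1 Introduction

An agent that will face many tasks in one environment needs features and data that serve all of them. Each is hard to obtain without the other, since features are learned from exploratory data and exploration is guided by features. Modi et al. (2024) showed that in low-rank MDPs both can be obtained without modeling the dynamics. Their algorithm, MOFFLE, needs only a class containing the true features and an oracle for a min-max-min objective.

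The proof of their main theorem is long. It tracks the probability of each latent state and analyzes several fitted value iterations separately. It also develops a uniform Bernstein inequality, together with bounds on pseudo-dimensions and Natarajan dimensions. How much of this does the theorem need?

We show that three observations are enough.

1. Reachability bounds the supremum of a Bellman backup by its largest expectation under a policy. Additive errors can then be absorbed into the quantity being bounded, with no accounting of latent states.
2. The planner's estimated matrix stays within a constant factor of an exact covariance matrix. Its analysis reduces to the growth of one determinant.
3. One symmetrization inequality controls every oracle call and every regression, including those whose targets involve data-dependent greedy policies.

**Summary of contributions.**

- Sections 2 and 3 give the setting and discuss earlier work.
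- Section 4 describes MOFFLE, and Section 5 states a guarantee that implies the original one.
- Section 6 proves the guarantee, using a deviation bound proved in Appendix A. No lemma from earlier work on reinforcement learning is assumed.

## 2 Problem Setting

We consider an episodic MDP with states $\mathcal X$, $K$ actions and levels $h\in[H]=\{0,\dots,H-1\}$. An episode is $x_0,a_0,\dots,a_{H-1},x_H$, where $x_0$ has a fixed law and $x_{h+1}\sim T_h(\cdot\mid x_h,a_h)$. We write
$$P_hv(x,a)=\mathbb E[v(x_{h+1})\mid x_h=x,\ a_h=a],$$
and $\mathrm{clip}$ denotes projection onto $[0,1]$. All functions are assumed measurable.

**Assumption 1 (Low rank and realizability).** For each $h$, $T_h(x'\mid x,a)=\langle\phi_h^*(x,a),\mu_h^*(x')\rangle$ with $\phi_h^*,\mu_h^*$ valued in $\mathbb R^d$, and $\|\int v\,\mu_h^*\|_2\le\sqrt d$ for all $v:\mathcal X\to[0,1]$. The agent has a finite class $\Phi=\bigcup_h\Phi_h$ with $\phi_h^*\in\Phi_h$ and $\|\phi(x,a)\|_2\le1$ for all $\phi,x,a$.

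Let $\mathcal W_h=\{\langle\phi,w\rangle:\phi\in\Phi_h,\ \|w\|_2\le\sqrt d\}$. Integrating the factorization against $v$ gives
$$P_hv=\Big\langle\phi_h^*,\int v\,\mu_h^*\Big\rangle\in\mathcal W_h\qquad\text{for all }v:\mathcal X\to[0,1].\tag{1}$$

**Assumption 2 (Reachability).** Each transition can be generated by drawing a latent state $z_{h+1}\sim\psi_h(\cdot\mid x_h,a_h)$ and then $x_{h+1}\sim\nu_h(\cdot\mid z_{h+1})$. Every latent state $z$ satisfies $\max_\pi\mathbb P_\pi[z_{h+1}=z]\ge\eta>0$.

We use this assumption only through the following consequence.

**Lemma 1.** For every bounded $u\ge0$, we have $\eta\|P_hu\|_\infty\le\sup_\pi\mathbb E_\pi u(x_{h+1})$.

*Proof.* Each value of $P_hu$ is an average of the numbers $u_z=\int u\,d\nu_h(\cdot\mid z)$. A policy that reaches $z$ with probability at least $\eta$ has $\mathbb E_\pi u(x_{h+1})\ge\eta u_z$. ∎

**Learning goal.** The agent is given a finite class $\mathcal R$ of rewards $R=(R_h)_{h\in[H]}$, each $R_h$ valued in $[0,1]$. After interacting with the MDP, it must compute offline, for any $R\in\mathcal R$, a policy whose expected total reward is within $\varepsilon$ of optimal.

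## 3 Related Literature

**The original analysis.** The closest work is Modi et al. (2024), first posted in 2021, and we know of no other proof of their theorem. We keep three of their ideas: the induction over levels, the comparison of the oracle's output with $\phi^*$, and the use of two backups to reach the discriminator class. Their planner builds on Agarwal et al. (2020) and Huang et al. (2022). Their analysis of it treats fitted Q-evaluation as linear in the reward, which we do not need.

**Other algorithms.** Chen et al. (2022) remove reachability by optimistic elimination over a version space, and Zhang et al. (2022) remove it for block MDPs. Mhammedi et al. (2023) use barycentric spanners and show that the minimax objective is useful without latent variables. Their algorithm VoX needs no reachability and uses $\tilde O(d^{13}K^2H^6(d+\log|\Phi|)/\varepsilon^2)$ episodes. Liu et al. (2026) study constrained problems. Uehara et al. (2022) and Huang and Cheng (2026) obtain sharper rates when $\mu^*$ can also be modeled. These works analyze different algorithms and do not yield the theorem considered here.

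**Related techniques.** Symmetrization with a quadratic offset is due to Liang et al. (2015). We apply it to an exponential moment, as do Kanade et al. (2022), who follow Lecué and Rigollet (2014). The determinant argument is standard (Abbasi-Yadkori et al., 2011), as is error propagation for fitted iteration (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Coverage measured in $L^2$ appears in Xie and Jiang (2020). Maximizing over actions before a backup appears in Mhammedi et al. (2023).

## 4 Main Algorithmic Framework

This section restates MOFFLE. Modi et al. give the oracle weights of norm at most $L\sqrt d$ for targets in $[0,L]$, with $L=1$ during exploration and $L=H$ downstream. We divide the downstream rewards by $H$, which changes no policy or learned feature and makes $L=1$ throughout. Ties are broken by fixed rules, with the smallest index preferred among actions.

**Data.** Exploration produces mixture policies $\rho_h$, which choose $a_0,\dots,a_h$. The sampling policy for level $h$, written $\rho_{h-3}^{+3}$, follows $\rho_{h-3}$ and then takes three uniform actions. For $h\le2$, all its actions are uniform. We write $\mathbb E_h$ for expectation under this policy and $\|g\|_h^2=\mathbb E_h\,g(x_h,a_h)^2$.

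At each level the agent draws four datasets $\mathcal D_h^{\hat\phi},\mathcal D_h^{\rm ell},\mathcal D_h^{\bar\phi},\mathcal D_h^{\rm plan}$ of independent transitions $(x_h,a_h,x_{h+1})$ from the sampling policy. Their sizes are $n_{\hat\phi},n_{\rm ell},n_{\bar\phi},n_{\rm plan}$.

**Fitted iteration.** Given rewards $r_0,\dots,r_h$, start from $V_{h+1}=0$. For $k=h,\dots,0$, fit $Q_k$ by least squares to the targets $r_k(x_k,a_k)+V_{k+1}(x_{k+1})$, and set
$$V_k(x)=\mathrm{clip}\,Q_k(x,\pi_k(x)).$$
Fitted Q-iteration (FQI) takes $\pi_k$ greedy for $Q_k$ and returns $\pi$. Fitted Q-evaluation (FQE) is given $\pi$ and returns the average of $V_0$ over the initial states in the data.

**Exploration.** For $h=0,\dots,H-1$, the oracle of Section 5 learns $\hat\phi_h$ from $\mathcal D_h^{\hat\phi}$ with the discriminators
$$\mathcal F_{h+1}=\Big\{x\mapsto\mathrm{clip}\Big(\tfrac1K\sum_af(x,a)\Big):f\in\mathcal W_{h+1}\Big\}.$$
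An offline planner then computes $\rho_h$. It runs FQI and FQE on $\mathcal D^{\rm ell}_{0},\dots,\mathcal D^{\rm ell}_{h}$ with the classes $r_k+\mathcal W_k$, and its rewards vanish before level $h$. It has a threshold $\beta$, starts from $\Gamma_0=I$, and repeats the following for $t=1,2,\dots$

1. Set $r^t=\hat\phi_h^\top\Gamma_{t-1}^{-1}\hat\phi_h$ and $\pi^t=\mathrm{FQI}(r^t)$.
2. Set $\hat\Sigma_t[i,j]=2\,\mathrm{FQE}\big(\tfrac12(1+\hat\phi_h[i]\hat\phi_h[j]),\pi^t\big)-1$ and $\Gamma_t=\Gamma_{t-1}+\hat\Sigma_t$.
3. If $\mathrm{FQE}(r^t,\pi^t)\le3\beta/4$, stop and return the uniform mixture $\rho_h$ of $\pi^1,\dots,\pi^t$.

**Representation learning.** The oracle next learns $\bar\phi_h$ from $\mathcal D_h^{\bar\phi}$ with the discriminators
$$\mathcal G_{h+1}=\Big\{x\mapsto\mathrm{clip}\max_a\,(R_{h+1}/H+f)(x,a):R\in\mathcal R,\ f\in\mathcal W_{h+1}\Big\}.$$
All classes of functions of $x_H$ are taken to be $\{0\}$.

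**Planning in downstream tasks.** Given $R\in\mathcal R$, run FQI on the datasets $\mathcal D_h^{\rm plan}$ with $r_h=R_h/H$ and the classes
$$\mathcal Q_h(\bar\phi,R)=\{\mathrm{clip}(r_h+\langle\bar\phi_h,w\rangle):\|w\|_2\le\sqrt d\}.$$

## 5 Min-Max-Min Representation Learning

Let $\mathcal L(f,v)$ be the average of $(f(x_h,a_h)-v(x_{h+1}))^2$ over a dataset. Given discriminators $\mathcal V$, the oracle returns a solution of
$$\operatorname*{argmin}_{\phi\in\Phi_h}\ \max_{v\in\mathcal V}\Big\{\min_{\|w\|_2\le\sqrt d}\mathcal L(\langle\phi,w\rangle,v)-\min_{f\in\mathcal W_h}\mathcal L(f,v)\Big\}.\tag{2}$$
Put $\iota=\log(e|\Phi|/\delta)$ and $\iota_{\mathcal R}=\iota+\log|\mathcal R|$. The notation $\tilde O$ hides logarithmic factors.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Fix $\varepsilon>0$, $\delta\in(0,1)$ and $0<\beta\le\eta^2/(32dK^2)$. For suitable sample sizes
$$n_{\hat\phi}=\tilde O\Big(\frac{d^4K^6\iota}{\eta^3}\Big),\qquad n_{\rm ell}=\tilde O\Big(\frac{H^2d^7K^4\iota}{\beta^2}\Big),$$
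$$n_{\bar\phi}=\tilde O\Big(\frac{H^4d^3K^4\iota_{\mathcal R}}{\varepsilon^2}\Big),\qquad n_{\rm plan}=\tilde O\Big(\frac{H^4d^2K^4\iota_{\mathcal R}}{\varepsilon^2}\Big),$$
or any larger ones, the following holds with probability at least $1-\delta$. MOFFLE terminates, and for every $R\in\mathcal R$, FQI with $\mathcal Q(\bar\phi,R)$ returns an $\varepsilon$-optimal policy. With the largest allowed $\beta$, the number of episodes is
$$\tilde O\Big(\frac{H^3d^9K^8\iota}{\eta^4}+\frac{H^5d^3K^4\iota_{\mathcal R}}{\varepsilon^2}\Big).$$

Modi et al. choose $\beta=\tilde\Theta(\eta^2/(d^2K^4))$, which lies in the allowed range. At that value each of our sample sizes is at most theirs, so Theorem 1 implies their theorem. The table omits the factors $\iota$ and $\iota_{\mathcal R}$, which are the same in both rows.

| | $n_{\hat\phi}$ | $n_{\rm ell}$ | $n_{\bar\phi}$ | $n_{\rm plan}$ |
|---|---|---|---|---|
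| Modi et al. | $d^4K^9/\eta^3$ | $H^5d^{11}K^{14}/\eta^5$ | $H^6d^3K^5/(\varepsilon^2\eta)$ | $H^6d^2K^5/(\varepsilon^2\eta)$ |
| Theorem 1, their $\beta$ | $d^4K^6/\eta^3$ | $H^2d^{11}K^{12}/\eta^4$ | $H^4d^3K^4/\varepsilon^2$ | $H^4d^2K^4/\varepsilon^2$ |

## 6 Proofs

### 6.1 Proof Outline

Let $N$ be the least positive integer with $(1+\beta/4)^N>(1+N)^d$. Then $N=\tilde O(d/\beta)$ and $\beta N>2$. Set
$$\alpha=\sqrt{2\beta N}=\tilde O(\sqrt d),\qquad C=2K^2\alpha,\qquad\tau=\frac1{4dN}\le\frac\beta8.$$
Call level $h$ *covered* if, for every policy $\pi$ and every bounded function $g\ge0$ of $(x_h,a_h)$,
$$\mathbb E_\pi g\le C\|g\|_h\qquad\text{and}\qquad\mathbb E_\pi g\le(C^2/\eta)\,\mathbb E_hg.\tag{3}$$
Levels $0,1,2$ are covered. Indeed, importance weighting gives $\mathbb E_\pi g\le K^3\mathbb E_hg$, and hence also $\mathbb E_\pi g\le(\mathbb E_\pi g^2)^{1/2}\le K^{3/2}\|g\|_h$.

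We first fix an event on which all regressions are accurate (Section 6.2). Fitted iteration is then accurate on covered levels (Section 6.3). This makes the planner at level $h$ succeed, which covers level $h+3$ (Section 6.4). Once every level is covered, downstream planning succeeds (Section 6.5).

### 6.2 Deviation Bounds for Learned Features

For a sample size $n$, the *entropy* $D(\mathcal C)$ of a function class is the least $D$ with this property: on any $2n$ points, some $e^D$ members of $\mathcal C$ approximate every member to within $1/(nd)$ at each point.

**Lemma 2.** Draw $n$ i.i.d. transitions $(x,a,x')$. Let $\|\cdot\|$ be the $L^2$ norm of their law, and let $Pv=\mathbb E[v(x')\mid x,a]$. Let $\mathcal P$ be a class of functions of $(x,a)$ bounded by $b\in[1,\sqrt d]$, and let $\mathcal V$ be a class of $[0,1]$-valued functions of $x'$. With probability at least $1-\delta$, all $f,f'\in\mathcal P$ and $v\in\mathcal V$ satisfy
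$$\Big|\mathcal L(f,v)-\mathcal L(f',v)-\big(\|f-Pv\|^2-\|f'-Pv\|^2\big)\Big|\le\tfrac12\|f-f'\|^2+\sigma^2,\tag{4}$$
where $\sigma^2=O\big((b^2D(\mathcal P)+D(\mathcal V)+b^2\log(e/\delta))/n\big)$.

The proof is in Appendix A.1.

**Lemma 3.** Suppose (4) holds and $Pv\in\mathcal P$ for every $v\in\mathcal V$.

(i) If $f\in\mathcal P$ has $\mathcal L(f,v)\le\min_{\mathcal P}\mathcal L(\cdot,v)+\sigma^2$, then $\|f-Pv\|\le2\sigma$.

(ii) If $\mathcal P=\mathcal W_h$ and $\phi$ solves (2), then every $v\in\mathcal V$ has a $w$ with $\|w\|_2\le\sqrt d$ and $\|\langle\phi,w\rangle-Pv\|\le2\sigma$.

*Proof.* Taking $f'=Pv$ in (4) gives $\mathcal L(f,v)-\mathcal L(Pv,v)\ge\frac12\|f-Pv\|^2-\sigma^2$. This proves (i). It also shows that $Pv$ minimizes the loss to within $\sigma^2$. By (1), the objective in (2) is therefore at most $\sigma^2$ at $\phi_h^*$, and so also at $\phi$. Now apply (i). ∎

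To describe the planner's targets, let
$$\mathcal U_h=\{c+\phi^\top\Lambda\phi+f:\ |c|\le1,\ \|\Lambda\|_{\rm op}\le2,\ \phi\in\Phi_h,\ f\in\mathcal W_h\}.$$
Let $\mathcal E_h$ consist of the functions $x\mapsto\mathrm{clip}\,u(x,\operatorname{argmax}_au'(x,a))$ with $u,u'\in\mathcal U_h$. We apply Lemma 2 at every level as follows. The last column uses the entropy bounds of Appendix A.2.

| Dataset | $\mathcal P$ | $b$ | $\mathcal V$ | $\sigma^2$ |
|---|---|---|---|---|
| $\mathcal D_h^{\hat\phi}$ | $\mathcal W_h$ | $\sqrt d$ | $\mathcal F_{h+1}$ | $\sigma_{\hat\phi}^2=\tilde O(d^2\iota/n_{\hat\phi})$ |
| $\mathcal D_h^{\rm ell}$ | $\mathcal W_h$ | $\sqrt d$ | $\mathcal E_{h+1}$ | $\sigma_{\rm ell}^2=\tilde O(d^2\iota/n_{\rm ell})$ |
| $\mathcal D_h^{\bar\phi}$ | $\mathcal W_h$ | $\sqrt d$ | $\mathcal G_{h+1}$ | $\sigma_{\bar\phi}^2=\tilde O(d^2\iota_{\mathcal R}/n_{\bar\phi})$ |
| $\mathcal D_h^{\rm plan}$ | $\{\mathrm{clip}(R_h/H+f)-R_h/H:R\in\mathcal R,f\in\mathcal W_h\}$ | $1$ | $\mathcal G_{h+1}$ | $\sigma_{\rm plan}^2=\tilde O(d\,\iota_{\mathcal R}/n_{\rm plan})$ |

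We apply it once more to the initial states in $\mathcal D_0^{\rm ell}$, viewed as transitions out of a dummy state. Here the predictors are the constants in $[0,1]$ and the targets are $\mathcal E_0$. The least-squares constant is the sample mean. So by Lemma 3(i), the final average in FQE has error at most $2\sigma_{\rm ell}$ whenever $V_0\in\mathcal E_0$.

Each dataset is i.i.d. given the earlier ones, and all these classes are fixed in advance. Taking failure probability $\delta/(4H+1)$ in each application, all the bounds hold together with probability at least $1-\delta$. **We work on this event from now on.** The sample sizes in Theorem 1 are chosen so that
$$\sigma_{\hat\phi}\le\frac{\eta^{3/2}}{16K\alpha C},\qquad\sigma_{\rm ell}\le\frac{\tau}{4HC},\qquad\max\{\sigma_{\bar\phi},\sigma_{\rm plan}\}\le\frac{\varepsilon}{22H^2C}.\tag{5}$$

### 6.3 FQI and FQE Guarantees

**Lemma 4.** Suppose levels $0,\dots,h$ are covered. Let $r_0,\dots,r_h\ge0$ satisfy $\sum_k\|r_k\|_\infty\le1$, and put $J(\pi)=\mathbb E_\pi\sum_kr_k$. Given functions $Q_k$ and a deterministic policy $\pi$, let $V_k(x)=\mathrm{clip}\,Q_k(x,\pi_k(x))$ and $V_{h+1}=0$. Suppose that the errors
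$$e_k=\mathrm{clip}\,Q_k-\mathrm{clip}(r_k+P_kV_{k+1})$$
satisfy $\|e_k\|_k\le\xi$. Then $|J(\pi)-\mathbb EV_0(x_0)|\le HC\xi$. If $\pi$ is greedy for the $Q_k$, it is $2HC\xi$-optimal.

*Proof.* The true value functions of any policy $\pi'$ lie in $[0,1]$, so $Q_k^{\pi'}=\mathrm{clip}(r_k+P_kV_{k+1}^{\pi'})$. Since $\mathrm{clip}$ is monotone and 1-Lipschitz,
$$\omega\big(Q_k^{\pi'}-\mathrm{clip}\,Q_k\big)\le P_k\,\omega\big(V_{k+1}^{\pi'}-V_{k+1}\big)+|e_k|$$
both for $\omega(s)=|s|$ and for $\omega(s)=\max\{s,0\}$.

Take the first choice with $\pi'=\pi$ and unroll along $\pi$. By (3), this gives $|J(\pi)-\mathbb EV_0|\le\sum_k\mathbb E_\pi|e_k|\le HC\xi$.

If $\pi$ is greedy, then $V_k(x)\ge\mathrm{clip}\,Q_k(x,a)$ for all $a$. Take the second choice and unroll along an optimal deterministic policy $\pi'$. This gives $J(\pi')-\mathbb EV_0\le\sum_k\mathbb E_{\pi'}|e_k|\le HC\xi$. Adding the two bounds finishes the proof. ∎

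### 6.4 Proofs for Exploration

**Lemma 5.** If levels $0,\dots,h$ are covered, the planner at level $h$ stops within $N$ rounds. Moreover, for every policy $\pi$ and every $f=\langle\hat\phi_h,w\rangle$ with $\|w\|_2\le\sqrt d$,
$$\mathbb E_\pi|f|\le\alpha\,(\mathbb E_{\rho_h}f^2)^{1/2}+\sqrt{2\beta d}.$$

*Proof.* Let $\Sigma_t=\mathbb E_{\pi^t}\hat\phi_h\hat\phi_h^\top$ and $S_t=I+\sum_{s\le t}\Sigma_s$. Each $\Gamma_t$ is symmetric, because its entries $(i,j)$ and $(j,i)$ come from identical calls. We claim that
$$\tfrac12S_t\preceq\Gamma_t\preceq\tfrac32S_t\qquad\text{for }t\le N.\tag{6}$$

Suppose this holds up to round $t-1$. Then $\|\Gamma_{t-1}^{-1}\|_{\rm op}\le2$, so every $V_k$ computed in round $t$ lies in $\mathcal E_k$. By Lemma 3(i), every fit has $\|e_k\|_k\le2\sigma_{\rm ell}$. Clipping the level-$h$ reward does not change $e_h$, so Lemma 4 applies to the clipped rewards. With (5), it shows that $\pi^t$ is $\tau$-optimal for $\mathrm{clip}\,r^t$, and that each FQE call has error at most $2HC\sigma_{\rm ell}+2\sigma_{\rm ell}\le\tau$.

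The entries of $\hat\Sigma_t-\Sigma_t$ are thus at most $2\tau$ in absolute value. Summing over rounds gives $\|\Gamma_t-S_t\|_{\rm op}\le2dt\tau\le\frac12$. Since $S_t\succeq I$, this proves (6).

Put $\ell_t=\hat\phi_h^\top S_{t-1}^{-1}\hat\phi_h\le1$. By (6), $\frac23\ell_t\le\mathrm{clip}\,r^t\le2\ell_t$. If round $t$ does not stop, then
$$\operatorname{tr}(S_{t-1}^{-1}\Sigma_t)=\mathbb E_{\pi^t}\ell_t\ge\tfrac12(3\beta/4-\tau)\ge\beta/4,$$
and so $\det S_t\ge(1+\beta/4)\det S_{t-1}$. Since $\det S_N\le(1+N)^d$, some round $t\le N$ stops.

In that round, every $\pi$ has $\frac23\mathbb E_\pi\ell_t\le3\beta/4+2\tau\le\beta$. Cauchy–Schwarz gives $f^2\le\ell_t\,w^\top S_{t-1}w$, and $w^\top S_{t-1}w\le d+N\,\mathbb E_{\rho_h}f^2$. Hence $\mathbb E_\pi f^2\le2\beta d+\alpha^2\mathbb E_{\rho_h}f^2$. Take square roots. ∎

**Lemma 6.** If levels $0,\dots,h$ are covered and $h+3<H$, then level $h+3$ is covered.

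*Proof.* Let $g\ge0$ be a bounded function of $(x_{h+3},a_{h+3})$. Define
$$u=\max_ag(\cdot,a),\qquad q=P_{h+2}u,\qquad M=\sup_\pi\mathbb E_\pi u(x_{h+3})=\sup_\pi\mathbb E_\pi q.$$
Since $\mathbb E_\pi g\le M$, it suffices to bound $M$. We may assume $q\not\equiv0$. Both claims in (3) are homogeneous in $g$, so we rescale to $\|q\|_\infty=1$. Lemma 1 then gives $M\ge\eta$.

Let $m=\max_aq(\cdot,a)$ and $v=\frac1K\sum_aP_{h+1}m(\cdot,a)$. Both take values in $[0,1]$, so $v\in\mathcal F_{h+1}$ by (1). Every policy satisfies
$$\mathbb E_\pi q\le\mathbb E_\pi m(x_{h+2})\le K\,\mathbb E_\pi v(x_{h+1})=K\,\mathbb E_\pi P_hv.$$

Lemma 3(ii) provides $f=\langle\hat\phi_h,w\rangle$ with $\|w\|_2\le\sqrt d$ and $\|f-P_hv\|_h\le2\sigma_{\hat\phi}$. Apply the second part of (3) to $(f-P_hv)^2$. It shows that $f-P_hv$ has $L^2$ norm at most $\xi=2C\sigma_{\hat\phi}/\sqrt\eta$ under every policy, and hence also under $\rho_h$. Lemma 5 now gives
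$$M\le K\alpha\big(\mathbb E_{\rho_h}(P_hv)^2\big)^{1/2}+K\big(2\alpha\xi+\sqrt{2\beta d}\big).$$
By (5) and the bound on $\beta$, the last term is at most $\eta/2\le M/2$. We absorb it into the left side.

Under the sampling policy $\rho_h^{+3}$, the function $P_hv$ is the conditional expectation of $m(x_{h+2})$ given $(x_h,a_h)$. Jensen's inequality and the uniformity of $a_{h+2}$ give $\mathbb E_{\rho_h}(P_hv)^2\le\mathbb E_{h+3}m^2\le K\,\mathbb E_{h+3}q^2$. Therefore
$$M^2\le4K^3\alpha^2\,\mathbb E_{h+3}q^2=(C^2/K)\,\mathbb E_{h+3}q^2.$$

We bound the right side in two ways, using that $a_{h+3}$ is uniform.

- By Jensen's inequality, $\mathbb E_{h+3}q^2\le\mathbb E_{h+3}u^2\le K\|g\|_{h+3}^2$. Thus $M\le C\|g\|_{h+3}$.
- Since $0\le q\le1$, $\mathbb E_{h+3}q^2\le\mathbb E_{h+3}u\le K\,\mathbb E_{h+3}g$. Thus $\eta M\le M^2\le C^2\,\mathbb E_{h+3}g$.

These are the two parts of (3). ∎

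### 6.5 Proofs for Downstream Tasks

**Proof of Theorem 1.** By Lemmas 5 and 6 and induction, the planner always stops and every level is covered.

Fix $R\in\mathcal R$ and a level $h$ of the downstream FQI. Let $\sigma=\max\{\sigma_{\bar\phi},\sigma_{\rm plan}\}$ and $y=r_h+P_hV_{h+1}$. Since $V_{h+1}\in\mathcal G_{h+1}$, Lemma 3(ii) provides $u=r_h+\langle\bar\phi_h,w\rangle$ with $\|w\|_2\le\sqrt d$ and $\|u-y\|_h\le2\sigma$.

Let $Q'=\mathrm{clip}\,u\in\mathcal Q_h(\bar\phi,R)$ and $\Delta=\|Q_h-Q'\|_h$. Because $Q_h$ takes values in $[0,1]$, we have $(Q_h-Q')(Q'-u)\ge0$ pointwise. The empirical loss of $Q_h$ is at most that of $Q'$, so (4) gives
$$\begin{aligned}\tfrac12\Delta^2+\sigma^2&\ge\|Q_h-y\|_h^2-\|Q'-y\|_h^2\\&=\Delta^2+2\,\mathbb E_h[(Q_h-Q')(Q'-y)]\\&\ge\Delta^2+2\,\mathbb E_h[(Q_h-Q')(u-y)]\ \ge\ \Delta^2-4\sigma\Delta.\end{aligned}$$
Thus $\Delta\le9\sigma$, and $\|Q_h-\mathrm{clip}\,y\|_h\le11\sigma$.

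By Lemma 4 and (5), the returned policy has suboptimality at most $22HC\sigma\le\varepsilon/H$ for $R/H$. It is therefore $\varepsilon$-optimal for $R$. The event of Section 6.2 does not depend on $R$, so this holds for all $R\in\mathcal R$ at once.

Finally, substitute $\alpha^2=\tilde O(d)$, $C^2=\tilde O(dK^4)$ and $1/\tau=\tilde O(d^2/\beta)$ into (5). With the table of Section 6.2, this gives the stated sample sizes. The number of episodes is $H(n_{\hat\phi}+n_{\rm ell}+n_{\bar\phi}+n_{\rm plan})$. ∎

## 7 Conclusion

The guarantee for MOFFLE with the min-max-min oracle follows from one deviation bound and a short deterministic induction. Latent states appear only in the proof of Lemma 1. Theorem 1 therefore holds in every realizable low-rank MDP that satisfies the inequality of that lemma. We have not treated the greedy and eigenvector variants of the oracle, for which Modi et al. prove separate theorems.

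## Appendix A Auxiliary Results

### A.1 Proof of Lemma 2

Let $Z_1,\dots,Z_n$ be the transitions and $\hat{\mathbb E}$ their empirical mean. Write $g=f-f'$. For each choice $y\in\{f,f',v\}$, consider the family of functions
$$k=\frac{gy}{20b_y^2},\qquad b_f=b_{f'}=b,\quad b_v=1.$$
Put $D_f=D_{f'}=2D(\mathcal P)$ and $D_v=2D(\mathcal P)+D(\mathcal V)$.

Let $Y=n\sup_k(\mathbb Ek-\hat{\mathbb E}k-\mathbb Ek^2-\hat{\mathbb E}k^2)$. Take an independent copy $Z_1',\dots,Z_n'$ of the sample and independent uniform signs $s_i$. Apply Jensen's inequality, and then exchange $Z_i$ with $Z_i'$ whenever $s_i=-1$. This gives
$$\mathbb Ee^Y\le\mathbb E\exp\sup_k\sum_{i=1}^n\Big[s_i\big(k(Z_i')-k(Z_i)\big)-k(Z_i')^2-k(Z_i)^2\Big].$$

Condition on the $2n$ points, and replace $f,f',v$ by their approximations from the definition of entropy. This leaves at most $e^{D_y}$ functions $k$. We have $|k|\le b/10$, and $k$ moves by at most $b/(5nd)$, so the sum changes by at most $1$. For each remaining $k$, the expectation of the exponential over the signs is at most $1$, because
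$$\cosh(p'-p)\le e^{(p'-p)^2/2}\le e^{p^2+p'^2}\qquad\text{for real }p,p'.$$
Hence $\mathbb Ee^Y\le e^{D_y+1}$. The same bound holds with $-k$ in place of $k$.

Let $X=\hat{\mathbb E}g^2+\mathbb Eg^2$, and note that $k^2\le g^2/(400b_y^2)$. By Markov's inequality, with probability at least $1-\delta$, for all $f,f',v$ and all three choices of $y$,
$$|(\hat{\mathbb E}-\mathbb E)\,gy|\le\frac X{20}+\zeta,\qquad\zeta=\max_y\frac{20b_y^2\big(D_y+1+\log(6/\delta)\big)}{n}.$$
Since $g^2=gf-gf'$, we get $X\le2\|g\|^2+X/10+2\zeta$, that is, $X\le\frac{20}9(\|g\|^2+\zeta)$. The left side of (4) equals
$$\big|(\hat{\mathbb E}-\mathbb E)\,g(f+f'-2v)\big|\le\frac X5+4\zeta\le\tfrac12\|g\|^2+5\zeta.$$
Take $\sigma^2=5\zeta$. ∎

### A.2 Entropy Bounds

Fix the feature map and the reward. Members of $\mathcal W_h$, $\mathcal F_h$, $\mathcal G_h$ and the clipped predictor class are then 1-Lipschitz, in sup norm, in a weight from the $d$-dimensional ball of radius $\sqrt d$. A net for this ball gives entropy $O(d\log(2nd)+\log|\Phi|)$, plus $\log|\mathcal R|$ when rewards appear.

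For $\mathcal E_h$, fix the four feature maps in $u$ and $u'$. Each of $u,u'$ is then linear in $p=d^2+d+1$ parameters of norm $O(\sqrt d)$. On $2n$ states, the greedy actions of $u'$ are determined by the signs of at most $m=nK^2$ linear forms in its parameters.

Let $F(m,p)$ be the largest number of sign patterns in $\{-,0,+\}^m$ that $m$ affine forms on $\mathbb R^p$ can produce. Adding one hyperplane at a time gives
$$F(m,p)\le F(m-1,p)+2F(m-1,p-1),$$
and so $F(m,p)\le(2m+1)^p$ by induction. Once the actions are fixed, the target is $\sqrt3$-Lipschitz in the parameters of $u$, and we take a net for these. Altogether,
$$D(\mathcal E_h)=O\big(d^2\log(2ndK)+\log|\Phi|\big).$$
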